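# Load thresholds for node-overload protection with hidden demands: routing invariance and sharp Erlang bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge server often learns how much CPU or memory a request needs only after starting it. We study overload protection in a cluster of such servers, with any number of resources, general demand distributions, arbitrary arrival times and exponential service times. A server may start a request only while its load is below a threshold surface. We show that all policies which start requests as soon as possible give the same joint law of delays and offloading decisions, however they choose the server. Without a buffer, these policies are optimal. Our main result identifies the worst case. Given the mean number of requests that fit on each server, offloading and queueing are largest when each request either fills a server or uses nothing. For Poisson traffic, the Erlang B and Erlang C formulas are therefore sharp bounds over all demand distributions and all numbers of resources. With convex running costs on $b$ identical racks, a threshold policy that does not know the arrival rate achieves a fraction $1-B(b,b)$ of the optimal long-run savings, where $B$ is the Erlang loss function. This constant is sharp for that policy.

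## I. Introduction

Edge computing places small clusters of servers close to mobile users. These clusters have little spare capacity, and their traffic changes quickly. To protect its nodes, a controller must decide whether to start, buffer or offload each request, often before it knows what resources the request will consume.

Jitani et al. [1] model this problem for one node and one resource. The demand of a request is random and is revealed when service begins. An exact state must then list the demands of all running requests. To avoid this, [1] lets each departure release an independently resampled amount of CPU, and learns thresholds in the resulting reduced model. It leaves open whether threshold policies remain adequate with several resources, and how to handle routing in a cluster. We address both questions in the exact model.

When demands are visible before placement, routing is a packing problem [2]. Hidden demands have been studied without departures, in stochastic knapsack [3] and adaptive bin packing [4]. With departures, Hong et al. [5] treat time-varying demands and obtain asymptotic optimality by tracking the configuration of each server. For unit demands, Goldsztajn et al. [6] prove that routing by marginal utility is optimal in the limit of many server pools.

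The closest work comes from telephony. Gopinath et al. [7] and Anantharam et al. [8] consider links that carry one call each, where a call assigned to an idle link may be lost at once. It is shown in [8] that the law of the overflow traffic does not depend on the assignment rule, and a blocking formula is given for Poisson arrivals. We call such links *on-off nodes*. A general node differs because its remaining room depends on every request it is running.

This paper establishes the following results.

- Routing invariance holds for general nodes and any buffer size. Without a buffer, load thresholds are optimal for every arrival sequence (Theorem 1).
- On-off nodes are the worst case, both for offloading (Theorem 2) and for queueing (Theorem 3). This gives sharp Erlang bounds that use one number per node.
- With running costs, the optimal policy for one bufferless node is monotone for any number of resources (Proposition 1). In a cluster, a load-based policy has a sharp guarantee at every cluster size (Theorem 4).

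Sec. II gives the model and two lemmas. Secs. III–V state the results, and Sec. VI discusses their limitations. The longer proofs are in the appendices.

## II. Model and Problem Formulation

### A. System model

*1) Edge servers.* There are $n$ nodes and $d$ resources. A request started on node $i$ draws a demand $R\in\mathbb R_+^d$ from a distribution $P_i$, which has bounded support and is not concentrated at $0$. The demand is revealed after the start and is held for an exponential time of rate $\mu$. Demands and service times are independent. Running requests are never moved or interrupted.

The load $L^i_t$ is the total demand running on node $i$. Each node has a bounded Borel set $D_i\subset\mathbb R_+^d$ that contains $0$ and is a *lower set*: if $0\le\ell\le\ell'$ and $\ell'\in D_i$, then $\ell\in D_i$. Node $i$ is *open* if its load is in $D_i$ and *closed* otherwise. Requests may start only on open nodes.

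For example, given a capacity vector $\mathsf L_i$ and $\varepsilon<1$, take
$$D_i=\{\ell:\ \mathbb P(\ell+R\le \mathsf L_i)\ge1-\varepsilon\}.$$
This permits exactly those starts whose overload risk is at most $\varepsilon$. A limit on the number of cores is a coordinate in which every demand equals $1$.

For independent $R_1,R_2,\dots$ with law $P_i$, define
$$v_i(\ell)=\sum_{k\ge0}\mathbb P(\ell+R_1+\dots+R_k\in D_i),\qquad \kappa_i=v_i(0).$$
The *capacity* $\kappa_i\in[1,\infty)$ is the mean number of requests that an empty node takes before closing, if none departs. The capacity of a group of nodes is the sum of their capacities, and $\bar\kappa=\sum_i\kappa_i$.

An *on-off node of capacity* $\kappa\ge1$ has $D=\{0\}$. Its demand is $1$ with probability $1/\kappa$ and $0$ otherwise.

*2) Traffic model.* Requests arrive at times $t_1\le t_2\le\cdots$, finitely many in each bounded interval. These times are arbitrary. Random arrivals that are independent of demands and service times are covered by conditioning. For Poisson arrivals of rate $\lambda$, we write $\rho=\lambda/\mu$.

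The cluster starts empty and has a shared buffer of size $\mathsf X\in\{0,1,\dots,\infty\}$. Let $N_t$ and $Q_t$ be the numbers of running and waiting requests. Let $U_m$ be the start time of request $m$, with $U_m=\infty$ if it is offloaded.

*3) Policies and costs.* A *policy* may randomize and may use the whole history, including individual demands. Except in Proposition 1, it may also know all arrival times in advance.

A *threshold policy* starts requests in order of arrival, as soon as some node is open. It offloads a request only if all nodes are closed and the buffer is full. Its choice among open nodes is arbitrary.

In Sec. V we charge the three kinds of cost used in [1]: a penalty $p>0$ per offloaded request, a holding rate $h\ge0$ per waiting request, and a running rate $c_i(L^i_t)$ at node $i$.

We use the Erlang functions
$$B(b,a)=\frac{a^b/b!}{\sum_{k=0}^b a^k/k!},\qquad C(b,a)=\frac{bB(b,a)}{b-a+aB(b,a)}.$$

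### B. Solution framework

A state $s$ lists the running demands of each node, oldest first. We call $s$ *open* if some node is open, and *closed* otherwise. All functions of the state are taken to be Borel and bounded on states with a bounded number of entries.

Let $A_iV(s)$ be the mean of $V$ after a fresh demand is appended to list $i$, and let $\Delta_i=A_i-I$. For a function of the load, $\Delta_if(\ell)=\mathbb Ef(\ell+R)-f(\ell)$. Let $T_uV(s)$ be the mean of $V$ after each entry is kept independently with probability $e^{-\mu u}$.

Call $V$ *balanced* if $A_iV(s)=A_jV(s)$ whenever $i$ and $j$ are both open at $s$. At open states we write $AV(s)$ for this common value.

**Lemma 1.** (a) We have $A_iA_j=A_jA_i$ and
$$A_iT_u=T_u\big(e^{-\mu u}A_i+(1-e^{-\mu u})I\big),\quad\text{that is,}\quad \Delta_iT_u=e^{-\mu u}T_u\Delta_i. \tag{1}$$
(b) If $V$ is balanced, then so is $T_uV$, and so is every function $W$ that equals $AV$ at open states.

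*Proof.* Appending to different lists commutes. An appended entry survives with probability $e^{-\mu u}$, independently of the others. This gives (a).

Let $i\ne j$ be open at $s$. Both stay open when entries are deleted, so (1) shows that $T_uV$ is balanced. Appending to list $i$ leaves $j$ open. Hence $A_iW(s)=A_iA_jV(s)$, which is symmetric in $i$ and $j$. ∎

Commuting placements also underlie the abelian property of growth models [9]. Identity (1) is what allows departures.

The next lemma is a form of Wald's identity. Let $S_t$ be the state at time $t$. If list $i$ of $s$ is $(r_1,\dots,r_k)$, put
$$\Pi_i[f](s)=\sum_{j=1}^{k}f(r_1+\dots+r_{j-1}).$$
Under any policy these *prefix loads* lie in $D_i$, because older requests can only depart.

**Lemma 2.** Under any policy, for every locally bounded Borel function $f$,
$$\mathbb Ef(L^i_t)=f(0)+\mathbb E\,\Pi_i[\Delta_if](S_t). \tag{2}$$
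In particular, the number $N^i_t$ of requests on node $i$ satisfies
$$\kappa_i\,\mathbb P(i\text{ is closed at }t)\le \mathbb EN^i_t\le\kappa_i. \tag{3}$$
The first inequality is an equality for an on-off node.

*Proof.* For a request $m$ running on node $i$ at time $t$, let $R_m$ be its demand and $\Lambda_m$ its prefix load. Then $f(L^i_t)-f(0)$ is the sum of $f(\Lambda_m+R_m)-f(\Lambda_m)$ over these requests.

Condition on the history up to the decision to start $m$ on node $i$, and on the service times of $m$ and of all requests started earlier. This determines $\Lambda_m$ and whether $m$ is running at $t$, while $R_m$ still has law $P_i$. Averaging over $R_m$ gives (2).

The function $v_i$ is nonincreasing, vanishes outside $D_i$, and satisfies $\Delta_iv_i=-\mathbf 1_{D_i}$. Thus (2) gives $\mathbb EN^i_t=\mathbb E[\kappa_i-v_i(L^i_t)]$, and the remaining claims follow. ∎

## III. Structure of the Optimal Policy

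**Theorem 1.** Fix any arrival sequence.

(a) For every buffer size, the joint law of $(U_1,U_2,\dots)$ is the same under all threshold policies.

(b) Let $\mathsf X=0$, and let $K_m$ be the number of accepted requests among the first $m$. For every $M$ and every nondecreasing function $\Phi$, each threshold policy maximizes $\mathbb E\Phi(K_1,\dots,K_M)$ over all policies.

*Proof.* See Appendix A. ∎

First-fit, best-fit, least-loaded and random routing therefore give the same distributions of delay and offloading, even on unequal nodes. Without a buffer, one bit per node suffices for optimal control. Knowing the individual demands or the future traffic does not help. Part (a) for on-off nodes with $\mathsf X=0$ is due to [8].

## IV. Worst-Case Offloading and Delay

Partition the nodes into $b$ groups, which may be single nodes. All clusters in this section use threshold policies, and clusters being compared receive the same arrivals.

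### A. Offloading

**Theorem 2.** Let $\mathsf X=0$, and let the groups have capacities $\kappa^{(1)},\dots,\kappa^{(b)}$. Replace each group by one on-off node of the same capacity. For every arrival sequence and every $t$, this does not increase $\mathbb EN_t$ and does not decrease the mean number of requests offloaded by time $t$.

Under Poisson arrivals, the long-run fraction offloaded by the original cluster is at most
$$\left[\int_0^\infty e^{-x}\prod_{j=1}^b\Big(1+\frac{\kappa^{(j)}x}{\rho}\Big)dx\right]^{-1}. \tag{4}$$
If every group has capacity $\kappa$, this bound equals $B(b,\rho/\kappa)$.

*Proof.* See Appendix B. ∎

### B. Delay

**Theorem 3.** Let $\mathsf X=\infty$, and let every group have capacity at least $\kappa\ge1$. Let $Q^\circ_t$ be the queue length for $b$ on-off nodes of capacity $\kappa$. For every arrival sequence, every $t$ and every nondecreasing convex function $\varphi$,
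$$\mathbb E\varphi(Q_t)\le\mathbb E\varphi(Q^\circ_t). \tag{5}$$
Under Poisson arrivals with $a=\rho/\kappa<b$,
$$\mathbb EQ_t\le\lambda\,\frac{C(b,a)}{\mu(b-a)}\qquad\text{for all }t. \tag{6}$$

*Proof.* See Appendix C. ∎

On-off nodes attain (4), and they attain (6) as $t\to\infty$. Neither bound can therefore be improved in terms of its parameters. By Little's law, (6) bounds the steady-state mean wait by that of an M/M/$b$ queue with offered load $\rho/\kappa$.

Taking $b=1$ gives $\mathbb EQ_t\le\rho^2/(\bar\kappa-\rho)$ for any cluster with $\rho<\bar\kappa$. By (3), no policy completes requests at a mean rate above $\mu\bar\kappa$. Thus $\mu\bar\kappa$ is the exact throughput limit.

**Remark 1.** The inequality $v_i\le\kappa_i$ is a "new better than used in expectation" property, for which memoryless laws are classically extremal [10]. That fact concerns filling a node once. In Theorem 3, successive fillings are dependent and the nodes interact through the buffer.

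## V. Threshold Policies with Running Costs

Assume that each $c_i$ is Borel and nondecreasing, that $c_i(0)=0$, and that $\Delta_ic_i$ is nondecreasing on $D_i$. The last condition holds for sums of convex costs of the individual resources. It also holds for a fixed charge incurred during overload, provided overloaded nodes are closed.

### A. A single node

Write $s\preceq s'$ if the list $s$ is obtained from $s'$ by deleting or decreasing entries.

**Proposition 1.** Consider one bufferless node with Poisson arrivals and discount rate $\alpha>0$. There is an optimal stationary policy such that, if it offloads at $s$, it offloads at every $s'\succeq s$.

*Proof.* See Appendix D. ∎

**Remark 2.** Proposition 2 of [1] states a related property for the reduced model with one resource. We do not rely on it, because the recursion used there omits the continuation value after an offloaded arrival. Our induction is of the kind used for workload models in [11].

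### B. A cluster

Define the marginal gain
$$g_i(\ell)=p\mu-\Delta_ic_i(\ell).$$
The *greedy policy* sends each arrival to an open node with the largest value of $g_i(L^i_t)$, provided that value is positive. Otherwise it offloads the request. It is a bufferless threshold policy for the sets $\{\ell\in D_i:g_i(\ell)>0\}$, and it is the analogue for hidden demands of the rule in [6].

Let $\Gamma_H(\pi)$ be the *savings* of a policy $\pi$ over $[0,H]$: the expected cost of offloading every request minus the expected cost of $\pi$. Let $\gamma_b=1-B(b,b)$.

**Theorem 4.** Suppose the cluster consists of $b$ identical racks, each an arbitrary collection of nodes, and let $\mathsf X<\infty$. Let arrivals be Poisson, with a rate that is constant on each of $J$ intervals partitioning $[0,H]$. Then, for every policy $\pi$,
$$\Gamma_H(\mathrm{greedy})\ge\gamma_b\,\Gamma_H(\pi)-3Jp(\mathsf X+\bar\kappa). \tag{7}$$
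For each $b$, the constant $\gamma_b$ cannot be increased.

*Proof.* See Appendix E. ∎

Here $\gamma_1=1/2$, $\gamma_{10}\approx0.785$, $\gamma_{100}\approx0.924$, and $1-\gamma_b\sim\sqrt{2/(\pi b)}$. Every cluster is covered by $b=1$. Constants of this Erlang type also arise in revenue management with known demands [12]. The greedy policy needs no retraining when the traffic changes, and each change adds only a bounded term to (7).

## VI. Conclusion and Limitations

With hidden demands, the choice among open nodes has no effect on the law of delays and offloading. One number per node gives sharp Erlang bounds on both, for any number of resources. With running costs, a policy based on current loads alone approaches the optimal long-run savings as the number of racks grows.

The proofs need a common exponential service rate and demands that are independent of service times. They do not cover controllers that see informative application labels or that migrate running requests. The worst-case comparison is proved only for $\mathsf X=0$ and $\mathsf X=\infty$. Theorem 4 bounds savings rather than the ratio of costs, and its sharpness example uses a competitor with a large buffer.

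## Appendix A: Proof of Theorem 1

*Part (a).* Fix $M$ and a bounded Borel function $\Phi$ of $(U_1,\dots,U_M)$. Requests start in order, so later requests can be ignored.

Given $\eta=(U_1,\dots,U_m)$, let $\tau_m$ be the maximum of $t_m$ and the finite entries of $\eta$, with $\tau_0=0$. Let $V_m(\eta,s)$ be the mean of $\Phi$ when the first $m$ requests leave state $s$ at time $\tau_m$, and each later request uses the open node of lowest index.

We show by backward induction that $V_m(\eta,\cdot)$ is balanced. For $m=M$ it is constant. Now take $\eta$ of length $m-1$.

If $\mathsf X\ge1$, then $\eta$ determines whether the buffer is full when request $m$ arrives. If it is full, then $\tau_m=\tau_{m-1}$ and $V_{m-1}(\eta,\cdot)=V_m((\eta,\infty),\cdot)$, which is balanced.

In all other cases, put $u=\max\{\tau_{m-1},t_m\}$. Request $m$ starts at $u$ if the state is then open. Hence
$$V_{m-1}(\eta,\cdot)=T_{u-\tau_{m-1}}W,$$
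where $W=AV_m((\eta,u),\cdot)$ at open states. Lemma 1(b) applies, whatever the values of $W$ at closed states.

Thus, at every start, all open nodes give the same continuation value. A second backward induction shows that $V_m$ is the conditional mean of $\Phi$ under every threshold policy. This proves (a).

*Part (b).* Encode the first $m$ decisions by $y\in\{0,1\}^m$, where $1$ means acceptance. By the proof of (a), the value functions are balanced. They satisfy $V_{m-1}(y,\cdot)=T_{t_m-t_{m-1}}W(y,\cdot)$, with $t_0=0$, where
$$W(y,s)=\begin{cases}AV_m(y1,s),&s\text{ open},\\ V_m(y0,s),&s\text{ closed}.\end{cases}$$

Say that $y$ *dominates* $z$ if each partial sum of $y$ is at least the corresponding partial sum of $z$. We claim that in this case:

1. $V_m(y,\cdot)\ge V_m(z,\cdot)$.
2. If $y$ also has more ones than $z$, then $AV_m(y,\cdot)\ge V_m(z,\cdot)$ at open states.

Both properties hold for $m=M$. Assume them for $m$. Property 1 for $W$ is immediate.

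For $y,z$ as in property 2, we have $W(y,\cdot)\ge V_m(z1,\cdot)$ everywhere. At open states this is property 2 for $(y1,z1)$. At closed states it is property 1 for $(y0,z1)$. Applying $A_i$ for an open node $i$ gives $AW(y,\cdot)\ge W(z,\cdot)$.

Both properties pass from $W$ to $V_{m-1}$ by (1), since deletion keeps open nodes open. This proves the claim.

Property 2 for $(y1,y0)$ says that accepting is at least as good as offloading. Hence the functions $V_m$ satisfy the Bellman optimality equations. ∎

## Appendix B: Proof of Theorem 2

First consider one group of capacity $\kappa$, fed by a deterministic arrival sequence. Let $x(t)$ be its mean number of running requests. Over a time $u$ without arrivals, $x$ is multiplied by $e^{-\mu u}$.

Summing (3) over the group shows that all its nodes are closed with probability at most $x/\kappa$. At an arrival, therefore,
$$x_{\rm after}\ge1+(1-1/\kappa)\,x_{\rm before}.$$
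Equality holds for an on-off node of capacity $\kappa$. The right side is nondecreasing in $x_{\rm before}$, so the group has at least the mean occupancy of the on-off node at all times.

In the whole cluster,
$$\mathbb EN_t=\sum_{t_m\le t}e^{-\mu(t-t_m)}\,\mathbb P(U_m=t_m).$$
By Theorem 1(a), we may compute this under any routing rule. Choose a fixed priority order in which a given group comes last. The other nodes then evolve independently of that group, and it receives their overflow.

Condition on the overflow sequence and apply the single-group comparison. Replacing the group by an on-off node does not increase $\mathbb EN_t$. Now apply Theorem 1(a) to the new cluster, put another group last, and repeat.

The mean number of requests accepted by time $t$ is $\mathbb EN_t+\mu\int_0^t\mathbb EN_u\,du$. This gives the comparison of offloading.

It remains to compute the blocking probability of the on-off cluster, as was done in [8]. Route uniformly among open nodes. The set $O$ of open nodes is a Markov chain. It loses $j\in O$ at rate $\lambda/(|O|\kappa^{(j)})$ and gains each closed node at rate $\mu$. Detailed balance holds with weights
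$$|O|!\prod_{j\in O}\frac{\kappa^{(j)}}{\rho}.$$
Since $k!=\int_0^\infty x^ke^{-x}dx$, the stationary probability of $O=\emptyset$ is (4). Poisson arrivals are offloaded in this proportion. ∎

## Appendix C: Proof of Theorem 3

Fix $t$, and let $1,\dots,M$ be the requests that arrive by time $t$. We first show that the marginal cost of a request in the on-off cluster grows with congestion. We then represent the real cluster as a mixture of on-off clusters.

### The on-off cluster

Its start times are those of a first-come first-served queue with $b$ servers. Each service time is exponential of rate $\mu$ with probability $1/\kappa$, and zero otherwise.

For $\theta\in\mathbb R_+^b$, let $W_m(\theta)$ be $\mathbb E\varphi(Q_t^\circ)$ when only requests $m,\dots,M$ arrive and server $j$ first becomes available at time $\theta_j$. In particular, $W_{M+1}=\varphi(0)$.

**Lemma 3.** For $m\le M$, both $W_m$ and $W_m-W_{m+1}$ are nondecreasing in $\theta$.

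*Proof.* Use the Kiefer–Wolfowitz recursion [13] for the times at which the servers become free. It starts from $\theta$. Request $k$ replaces a smallest component $x$ by $\max\{x,t_k\}$ plus its service time. For fixed service times, the sorted vector and all start times are nondecreasing in $\theta$. Hence so are $Q^\circ_t$ and $W_m$.

Let $\chi_u$ indicate that no server is free at time $u$. This happens exactly when the smallest component exceeds $u$ after all arrivals up to $u$ have been processed. So $\chi_u$ is also nondecreasing in $\theta$. It therefore suffices to prove
$$W_m-W_{m+1}=\mathbb E\Big[e^{-\mu\int_{t_m}^t(1-\chi_u)du}\,\chi_t\,\big(\varphi(Q^\circ_t+1)-\varphi(Q^\circ_t)\big)\Big], \tag{8}$$
where the right side refers to the system with requests $m+1,\dots,M$.

Suppose $k$ servers have become available. Let $x$ be the number of these that are busy plus the number of waiting requests. Within this proof, let $A$ denote the arrival operator
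$$Af(x)=\begin{cases}f(x)+\kappa^{-1}\big(f(x+1)-f(x)\big),&x<k,\\ f(x+1),&x\ge k,\end{cases}$$
and let $\Delta=A-I$.

When a server becomes free, the waiting requests behave like fresh arrivals. Service completions therefore have generator
$$\mathcal Gf(x)=\begin{cases}\mu x\big(f(x-1)-f(x)\big),&x\le k,\\ \mu k\big((A^{x-k}f)(k-1)-f(x)\big),&x\ge k,\end{cases}$$
with $\mathcal G=0$ if $k=0$.

Let $A'$ and $\Delta'$ be the operators for $k+1$ servers. The operator $\mathcal J$ for a newly available server is $\mathcal Jf(x)=f(x)$ for $x\le k$, and $\mathcal Jf(x)=((A')^{x-k}f)(k)$ for $x\ge k$.

Substitution, separately for $x<k$ and $x\ge k$, gives
$$\Delta A=A\Delta,\qquad \Delta\mathcal J=\mathcal J\Delta',\qquad \Delta\mathcal G=\big(\mathcal G-\mu\mathbf 1_{\{x<k\}}\big)\Delta. \tag{9}$$

Now $W_{m+1}=V(0)$ and $W_m=AV(0)$. Here $V$ is obtained by applying the operators $A$, $\mathcal J$ and $e^{u\mathcal G}$ along $[t_m,t]$ to the terminal function $f(x)=\varphi((x-k)^+)$.

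Move $\Delta$ through this product using (9). This introduces killing at rate $\mu$ whenever $x<k$. The terminal function becomes $\Delta f$, which is zero for $x<k$ and equals $\varphi(x-k+1)-\varphi(x-k)$ otherwise. The Feynman–Kac formula for a finite chain gives (8). ∎

### The mixture

Return to the real cluster, and put $U_0=0$. Let $\mathcal F_m$ be generated by the policy's randomization and by the demands and full service times of requests $1,\dots,m$. The start time and the node of request $m$ are $\mathcal F_{m-1}$-measurable.

For $w\ge U_m$, let $L^{i,m}(w)$ be the load on node $i$ at time $w$ due to the first $m$ requests. For group $G_j$, define
$$F^j_m(w)=\min\Big\{1,\ \kappa^{-1}\sum_{i\in G_j}v_i\big(L^{i,m}(w)\big)\Big\}\quad\text{for }w\ge U_m,$$
and $F^j_m(w)=0$ for $w<U_m$. These loads decrease to zero, and the group has capacity at least $\kappa$. So $F^j_m$ is a distribution function.

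Define
$$Z_m=\begin{cases}\displaystyle\int W_{m+1}(\theta)\prod_{j=1}^bF^j_m(d\theta_j),&U_m\le t,\\[2mm] \varphi(Q_t),&U_m>t.\end{cases}$$
On $\{U_m>t\}$, all of the requests $m,\dots,M$ are waiting at time $t$, so $Z_m$ is $\mathcal F_m$-measurable. Moreover, $Z_0=\mathbb E\varphi(Q^\circ_t)$ and $Z_M=\varphi(Q_t)$. Thus (5) follows once we show that $Z_m$ is a supermartingale.

Condition on $\mathcal F_{m-1}$. If $U_{m-1}>t$, then $Z_m=Z_{m-1}$, so assume $U_{m-1}\le t$. Write $u=U_m$. Then $u=\max\{t_m,u'\}$, where $u'$ is the first time from $U_{m-1}$ onward at which the first $m-1$ requests leave some node open.

Draw independent $\theta_j$ with distribution functions $F^j_{m-1}$, and put $\hat\theta_j=\max\{\theta_j,u\}$. Since $v_i$ vanishes at closed nodes, $\theta_j\ge u'$. Hence $\hat\theta_j=\max\{\theta_j,t_m\}$. Availability before $t_m$ does not affect $W_m$, so
$$Z_{m-1}=\mathbb EW_m(\hat\theta). \tag{10}$$

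If $u>t$, then (10) equals $\varphi(M-m+1)=Z_m$. Suppose instead that $u\le t$, and that request $m$ starts on node $i\in G_j$. For $j'\ne j$, the function $F^{j'}_m$ is the distribution function of $\hat\theta_{j'}$.

For $w\ge u$, we have $L^{i,m-1}(w)\in D_i$, where $\Delta_iv_i=-1$. Request $m$ is still running at $w$ with probability $e^{-\mu(w-u)}$. It therefore lowers the sum in the definition of $F^j$ by a nonnegative amount with mean $e^{-\mu(w-u)}$. Since $\min\{1,\cdot\}$ is 1-Lipschitz,
$$\mathbb E[F^j_m(w)\mid\mathcal F_{m-1}]\ge F^j_{m-1}(w)-\kappa^{-1}e^{-\mu(w-u)},\qquad w\ge u. \tag{11}$$

Let $\xi$ be exponential of rate $\mu$. The right side of (11) is the cumulative function of the signed measure
$$\mathrm{Law}(\hat\theta_j)+\kappa^{-1}\big(\mathrm{Law}(u+\xi)-\delta_u\big).$$
After adding $\kappa^{-1}\delta_u$ to both sides, (11) is a stochastic ordering of positive measures of equal mass.

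Let $\hat\theta[x]$ be $\hat\theta$ with coordinate $j$ replaced by $x$. Apply this ordering to the bounded nondecreasing function $f(x)=\mathbb EW_{m+1}(\hat\theta[x])$. We obtain
$$\mathbb E[Z_m\mid\mathcal F_{m-1}]\le\mathbb EW_{m+1}(\hat\theta)+\kappa^{-1}\big(\mathbb Ef(u+\xi)-f(u)\big). \tag{12}$$

In $\hat\theta[u]$, coordinate $j$ is a smallest component, and $t_m\le u\le t$. One step of the Kiefer–Wolfowitz recursion shows that the last term of (12) equals
$$\mathbb E\big[(W_m-W_{m+1})(\hat\theta[u])\big].$$
By Lemma 3, this is at most $\mathbb E[(W_m-W_{m+1})(\hat\theta)]$. With (10), we get $\mathbb E[Z_m\mid\mathcal F_{m-1}]\le Z_{m-1}$. This proves (5).

### Poisson arrivals

In the on-off cluster, the requests with demand $1$ form an M/M/$b$ queue with offered load $a$. Every request waits for the virtual waiting time of this queue. The queue starts empty, so that time is stochastically at most its stationary version $\omega$, whose mean is $C(b,a)/(\mu(b-a))$. Hence
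$$\mathbb EQ^\circ_t\le\lambda\int_0^t\mathbb P(\omega>t-u)\,du\le\lambda\,\mathbb E\omega,$$
which proves (6). ∎

## Appendix D: Proof of Proposition 1

Drop the node index, and consider the lists whose prefix loads lie in $D$. The running cost $c$ is bounded on these lists. The optimal cost is the fixed point of the sup-norm contraction
$$\mathcal BV=\int_0^\infty e^{-(\alpha+\lambda)u}\,T_u\big[c+\lambda(V+\psi)\big]du,$$
where $\psi=\min\{\Delta V,p\}$ at open lists and $\psi=p$ at closed lists.

Suppose $\Delta V$ is nondecreasing on open lists. Then $\psi$ is nondecreasing on all lists. On open lists,
$$\Delta(V+\psi)=(\Delta V-p)^++A\psi,$$
which is nondecreasing. By (1),
$$\Delta\mathcal BV=\int_0^\infty e^{-(\alpha+\lambda+\mu)u}\,T_u\big[\Delta c+\lambda\Delta(V+\psi)\big]du.$$
Coupling the deletions shows that $T_u$ preserves monotonicity on open lists. Thus $\Delta\mathcal BV$ is nondecreasing there.

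Iterating from $V=0$ gives this property for the optimal cost. It is optimal to offload exactly when the node is closed or $\Delta V>p$, and these lists form an upper set. ∎

## Appendix E: Proof of Theorem 4

For $0\le w<p\mu$, define the lower sets and the count
$$D^w_i=\{\ell\in D_i:g_i(\ell)>w\},\qquad Y^w=\sum_i\Pi_i[\mathbf 1_{D^w_i}].$$
Let $\kappa^w$ be the capacity of one rack with the sets $D_i^w$, where an empty set contributes zero. Then $b\kappa^w\le\bar\kappa$. Let $\rho_I$ be the offered load on interval $I$, and put
$$\Omega=\sum_I|I|\int_0^{p\mu}\min\{\rho_I,b\kappa^w\}\,dw.$$

*Step 1: Decomposition of the savings.* The mean number of starts by time $H$ is $\mathbb EN_H+\mu\int_0^H\mathbb EN_t\,dt$. At most $\mathsf X$ further requests have avoided offloading. By (2),
$$p\mu\,\mathbb EN_t-\sum_i\mathbb Ec_i(L^i_t)=\sum_i\mathbb E\,\Pi_i[g_i](S_t)\le\int_0^{p\mu}\mathbb EY^w(S_t)\,dw.$$
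The inequality uses $g_i\le g_i^+$ and $g_i\le p\mu$. It is an equality under the greedy policy, whose prefix loads lie in $D_i^0$.

Write $\Psi(\pi)=\int_0^H\int_0^{p\mu}\mathbb EY^w(S_t)\,dw\,dt$. By (3) and $h\ge0$,
$$\Gamma_H(\pi)\le\Psi(\pi)+p(\mathsf X+\bar\kappa),\qquad \Gamma_H(\mathrm{greedy})\ge\Psi(\mathrm{greedy}). \tag{13}$$

*Step 2: An upper bound for every policy.* Apply (2) to the functions $v_i$ built from the sets $D_i^w$. This gives $\mathbb EY^w(S_t)\le b\kappa^w$.

Also, $Y^w(S_t)\le N_t$. The mean number of completions in $I$ is $\mu\int_I\mathbb EN_t\,dt$, and it is at most $\mu\rho_I|I|+\mathsf X+\bar\kappa$. Hence
$$\int_I\mathbb EY^w(S_t)\,dt\le|I|\min\{\rho_I,b\kappa^w\}+(\mathsf X+\bar\kappa)/\mu.$$
With (13), this gives
$$\Gamma_H(\pi)\le\Omega+(J+1)p(\mathsf X+\bar\kappa). \tag{14}$$

*Step 3: The greedy policy at level $w$.* Fix $w$, $t$ and the arrival times. In this step, "open" and "balanced" refer to the sets $D_i^w$. We compare the greedy policy with a bufferless threshold policy for these sets.

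Call $V$ *good* if it is balanced and $\Delta_iV\ge0$ at every state, for every node $i$, open or not. The function $Y^w$ is good, because $\Delta_iY^w$ is the indicator that node $i$ is open. By Lemma 1, $T_u$ preserves goodness.

Let $V$ be good, and put $W=AV$ at open states and $W=V$ elsewhere. Then $W$ is balanced and $W\ge V$. If some $j\ne i$ is open at $s$, then $\Delta_iW(s)=A_j\Delta_iV(s)\ge0$. Otherwise, $W(s)\le A_iV(s)\le A_iW(s)$. So $W$ is good.

It follows that all value functions of the threshold policy, for the terminal reward $Y^w(S_t)$, are good.

When some node is open, the greedy policy chooses an open node and obtains the same continuation value. When none is open, it offloads or uses a closed node, and neither action lowers that value. By backward induction, its mean of $Y^w(S_t)$ is at least that of the threshold policy, for which $Y^w(S_t)=N_t$.

*Step 4: The Erlang bound.* Levels with $\kappa^w=0$ contribute nothing to $\Omega$, so let $\kappa^w\ge1$. Step 3, Theorem 2 and the equality case of (3) give, under the greedy policy,
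$$\mathbb EY^w(S_t)\ge\kappa^w\,\mathbb E\zeta_t.$$
Here $\zeta_t$ is the occupancy of an Erlang loss system with $b$ servers, whose offered load on $I$ is $a=\rho_I/\kappa^w$.

From the start $t_I$ of $I$, couple this system with a stationary copy. The difference in occupancy does not grow at arrivals, and each unit of it disappears at rate $\mu$. Therefore
$$\mathbb E\zeta_t\ge a\big(1-B(b,a)\big)-be^{-\mu(t-t_I)}.$$

The truncated Poisson law increases stochastically with $a$. So both $B(b,a)$ and its mean $a(1-B(b,a))$ increase with $a$. Using the first fact for $a\le b$ and the second for $a\ge b$ gives
$$a\big(1-B(b,a)\big)\ge\gamma_b\min\{a,b\}.$$
Integrating over $t$ and $w$ and using (13), we obtain
$$\Gamma_H(\mathrm{greedy})\ge\gamma_b\Omega-Jp\bar\kappa.$$
Together with (14), this proves (7).

*Step 5: Sharpness.* Take $b$ nodes that each hold one request, with $c_i=0$, $h=0$ and $\lambda=b\mu$. The greedy policy saves $p\lambda\gamma_b$ per unit time in the long run.

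A threshold policy with buffer $\mathsf X$ offloads a fraction at most $1/(\mathsf X+1)$, since the occupancies $b,\dots,b+\mathsf X$ have equal stationary probabilities. Letting $H\to\infty$ and then $\mathsf X\to\infty$ rules out any constant above $\gamma_b$. ∎
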